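# When Knowing the Jump Points Hurts: A Sharp Threshold for Oracle Estimation in Time-Varying Coefficient Panel Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized least squares for fixed-effects panel models with coefficient-specific jump points is justified by its equivalence to the oracle estimator, which knows the jump points. We show that, at an individual date, this oracle can be worse than the unrestricted estimator by a power of the number of periods $T$. We consider $p\ge2$ centered covariates whose covariance matrices may vary over time with eigenvalues in $[1,\kappa]$, a well-conditioned within design, and exogenous errors with bounded variances and arbitrary serial correlation. The large-sample variance of the unrestricted estimator is then bounded in $T$. The worst-case variance of the oracle is bounded if $\kappa<(\sqrt p+1)/(\sqrt p-1)$ and grows polynomially if $\kappa$ exceeds this value. We find the exact growth exponent for $p=2$, and show that the exponent tends to $1-2\sqrt\kappa/(\kappa+1)$ as $p\to\infty$. The same threshold and exponents govern the squared bias caused by one overlooked jump, even with serially independent data. Under independent normal errors, we also bound from both sides the efficiency that an asymptotically linear estimator must give up to reduce this bias.

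**Keywords** Kantorovich inequality · Lower bound · Oracle property · Panel data · Time-varying coefficients model

## 1 Introduction

The effects of economic and health covariates change over time, and different effects often change at different dates. In a study of six risk factors for the collection of pension contributions in Chinese provinces, Lin et al. [10] considered the model

$$
Y_{it}=f_t+X_{it}'\beta_t+\alpha_i+\varepsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T, \tag{1.1}
$$

where $f_t$ is a time effect, $\alpha_i$ is a fixed effect, and each of the $p$ components of $\beta_t$ is a step function with its own jump points. They removed $\alpha_i$ by pairwise differencing and applied the SCAD penalty [3] to the jumps. For fixed $T$ and $n\to\infty$, they proved that their estimator behaves like the *oracle*, the least squares estimator with known jump points. In their simulations it improved considerably on the *naive* estimator, which fits a separate $\beta_t$ in each period.

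One would like to strengthen this result in two ways, with constants that do not depend on $T$. First, the estimator should not be much less precise than the naive one at any date. Second, an overlooked jump of size $\delta$ should cause a bias of order $\delta$, since step functions are usually only approximations. Under the conditions of Sect. 2, both statements hold when all coefficients share their jump points. We study how badly they can fail when the jump points are coefficient-specific.

Related estimators have been developed for common breaks [15], coefficient-specific breaks [6] and kinks [7]. Leeb and Pötscher [9] showed that sparse estimators have unbounded maximal scaled risk. Their result concerns the cost of selection, whereas the variance inflation found here occurs when the correct model is given. It is also known that correct restrictions can harm an inefficient estimator [11]. The classical bounds on the inefficiency of least squares [1] depend on the spectrum of the error covariance, and eigenvalue arguments of this kind give only $O(T)$ for the variance and the squared bias in our problem.

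The closest mathematical work concerns the sup-norm stability of least squares projections, which controls the pointwise bias of spline estimators [4, 5]. Shadrin [16] proved stability for scalar splines with arbitrary knots, and Keryan and Passenbrunner [8] extended it to continuous scalar weights. Oswald [13] gave a counterexample on planar triangulations. Here time is one-dimensional, and the instability comes from the interaction of several partitions through a time-varying covariance matrix.

We show that polynomial instability is possible exactly when the bound $\kappa$ on the covariate eigenvalues exceeds $(\sqrt p+1)/(\sqrt p-1)$. We determine its exponent for $p=2$ and in the limit $p\to\infty$. The examples are Gaussian, have stationary AR(1) errors, and use only $O(\log T)$ jumps. To our knowledge, the threshold and the exponents are new. The proofs borrow three ideas from elliptic regularity theory: self-similar counterexamples [2], sharp differential inequalities for energy decay [14], and powers of the solution as test functions [12].

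Section 2 states the results, Sect. 3 gives a numerical illustration, and Sect. 4 concludes. All proofs are in the Appendix.

## 2 The Model and Main Results

A *path* is a vector $v=(v_1',\dots,v_T')'$ with $v_t\in\mathbb R^p$. With $|\cdot|$ the Euclidean norm, put $\|v\|_1=\sum_t|v_t|$ and $\|v\|_2^2=\sum_t|v_t|^2$. A *jump pattern* assigns to each coefficient a partition of $\{1,\dots,T\}$ into intervals, which we call the *cells* of that coefficient. Let $\mathcal S$ be the space of paths in which each component is constant on each of its cells.

Let $\Sigma_t=E(X_{it}X_{it}')$ and $D=\mathrm{diag}(\Sigma_1,\dots,\Sigma_T)$. Let $\Gamma$ be the matrix with blocks $E(X_{it}X_{is}')$, and let $\Lambda=D-T^{-1}\Gamma$ be the population Gram matrix after the fixed effects are removed. For $\kappa>1$ and $1\le N\le T$, we assume the following.

**(C1)** The subjects' covariates and errors $(X_i,\varepsilon_i)$ are independent and identically distributed, $EX_{it}=0$, and $I\preceq\Sigma_t\preceq\kappa I$ for all $t$.

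**(C2)** $\Lambda\succeq I/2$.

**(C3)** $E(\varepsilon_i\mid X_i)=0$, and $\mathrm{Var}(\varepsilon_i\mid X_i)$ has diagonal entries at most 1 and eigenvalues at most $N$.

The number $N$ measures the memory of the errors. Taking $N=T$ leaves their serial correlation unrestricted.

The oracle estimator minimizes

$$
\sum_{i=1}^n\sum_{t>s}\{Y_{it}-Y_{is}-(f_t-f_s)-(X_{it}'\beta_t-X_{is}'\beta_s)\}^2
$$

over $\beta\in\mathcal S$, with $f_1=0$. Because the covariates are centered, correct linear restrictions on $f$ do not affect the first-order behavior of $\widehat\beta$. The naive estimator is the case in which every cell is a single date.

We estimate $\psi=c'\beta_{t_0}$ for a date $t_0$ and a unit vector $c$. Write $\psi=e'\beta$, where the path $e$ equals $c$ at $t_0$ and zero elsewhere. Define $b\in\mathcal S$ by

$$
v'\Lambda b=v'e\qquad\text{for all }v\in\mathcal S. \tag{2.1}
$$

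Since $\sum_{t>s}(r_t-r_s)^2=T\sum_t(r_t-\bar r)^2$, the usual least squares expansion gives, for $\beta\in\mathcal S$ and $n\to\infty$,

$$
\sqrt n(\widehat\psi-\psi)=n^{-1/2}\sum_{i=1}^n\xi_i(b)+o_p(1),\qquad
\xi_i(v)=\sum_{t=1}^Tv_t'X_{it}(\varepsilon_{it}-\bar\varepsilon_i). \tag{2.2}
$$

Suppose that $\beta$ has exactly the given jump pattern and nonzero initial levels. Then the SCAD estimator also satisfies (2.2) when its tuning parameter obeys $\lambda\to0$ and $\sqrt n\lambda\to\infty$ [10, Theorem 2 and its proof].

If the true path is instead $\beta+d$ with $\beta\in\mathcal S$, the oracle converges in probability to $b'\Lambda(\beta+d)$. Its limiting bias is therefore $(\Lambda b-e)'d$. We study

$$
V=\mathrm{Var}\,\xi_i(b),\qquad B=\|\Lambda b-e\|_1 .
$$

Thus $V$ is the asymptotic variance, and $B$ is the largest bias over departures with $\max_t|d_t|\le1$. The simplest such departure is a *unit jump*, which equals $1\{t\ge\tau\}$ in one component and zero in the others.

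For $0\le a<1/2$ and $z\in(0,\infty)^p$, put

$$
H_a(z)=\frac{\sum_jz_j}{\big(\sum_jz_j^{2a}\big)^{1/2}\big(\sum_jz_j^{2-2a}\big)^{1/2}},
\qquad \zeta=\frac{\kappa-1}{\kappa+1},\qquad \nu=\frac{2\sqrt\kappa}{\kappa+1}.
$$

**Theorem 1** (Lower Bound) *Let $p\ge2$ and $0<a<1/2$, and suppose that $H_a(1,q^{-1},\dots,q^{1-p})<\zeta$ for some $q>1$. There is a constant $C_0=C_0(p,\kappa,a,q)$ with the following property. For every $N\ge1$ and $T\ge C_0N$, there are a Gaussian design satisfying (C1)–(C3), a pattern with at most $C_0\log T$ jumps, a unit vector $c$ and a unit jump $d$ such that, at $t_0=1$,*

$$
V\ge N^{2a}/C_0,\qquad B\ge|(\Lambda b-e)'d|\ge T^a/C_0 .
$$

*The errors are independent of the covariates and form a stationary AR(1) process with unit variance and autocorrelation $(N-1)/(N+1)$. For $N=1$, both covariates and errors are serially independent.*

**Theorem 2** (Upper Bound) *Assume (C1)–(C3). Let $a\in[0,1/2)$ satisfy one of the following conditions:*

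(i) *$2a=1-\nu$;*

(ii) *$\inf_zH_a(z)>\zeta$;*

(iii) *$a=0$ and all coefficients have the same partition.*

*Then $V\le CN^{2a}$ and $B\le CT^a$, where $C$ depends only on $(p,\kappa,a)$.*

Case (iii) covers the naive estimator. It also covers the estimator that lets every coefficient jump whenever one of them does. In the examples of Theorem 1, both have bounded variance, while the oracle, which imposes further *correct* restrictions, does not.

Let $V^*(T)$ and $B^*(T)$ be the suprema of $V$ and $B$ over all designs satisfying (C1)–(C3) with $N=T$, all jump patterns, and all $(t_0,c)$.

**Corollary 1** (Threshold and Exponents) *Fix $p\ge2$ and $\kappa>1$, and put $\kappa_p=(\sqrt p+1)/(\sqrt p-1)$. Let $\mathcal R(T)$ denote either $V^*(T)$ or $B^*(T)^2$. As $T\to\infty$, the following hold.*

(a) *$\mathcal R(T)$ is bounded if $\kappa<\kappa_p$, is at most $T^{o(1)}$ if $\kappa=\kappa_p$, and is at least a positive power of $T$ if $\kappa>\kappa_p$.*

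(b) *If $p=2$ and $\kappa>\kappa_2=3+2\sqrt2$, then $\mathcal R(T)=T^{1-\eta+o(1)}$, where $\eta\in(0,1)$ is the unique solution of*

$$
\max_{y>0}\frac{\sinh(\eta y)}{\cosh y}=\frac{2\sqrt\kappa}{\kappa-1}.
$$

(c) *$\mathcal R(T)=O(T^{1-\nu})$ for every $p$. For each $\epsilon>0$ and each sufficiently large fixed $p$, $\mathcal R(T)\ge T^{1-\nu-\epsilon}$ for all large $T$.*

We next ask whether another estimator can keep the oracle's variance and avoid its bias. Let the errors be independent $N(0,1)$ variables, independent of the covariates. Consider an estimator $\widetilde\psi$ based on the covariates and the differences $Y_{it}-Y_{is}$. Suppose that it is asymptotically linear at a given $\beta\in\mathcal S$:

$$
\sqrt n(\widetilde\psi-\psi)=n^{-1/2}\sum_i\phi_i+o_p(1),\qquad E\phi_i=0,\quad E\phi_i^2<\infty,
$$

where $\phi_i$ is a fixed function of the data of subject $i$. Define the path $\omega$ by $\omega'd=E\{\phi_i\xi_i(d)\}$ for all $d$.

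The log likelihood ratio of the differences at $\beta+d/\sqrt n$ is $n^{-1/2}\sum_i\xi_i(d)-d'\Lambda d/2+o_p(1)$. By Le Cam's third lemma [17, Example 6.7], the scaled estimation error under this alternative converges to $N\{(\omega-e)'d,\,E\phi_i^2\}$. We call the estimator *$\mathcal S$-unbiased* if $(\omega-e)'d=0$ for all $d\in\mathcal S$. Every estimator satisfying (2.2) is $\mathcal S$-unbiased, and so is the naive estimator.

**Theorem 3** (Efficiency Versus Bias) *Let the errors be independent standard normal variables, independent of the covariates.*

(a) *Take $a$ and the example from Theorem 1, with $N=1$. There is $C_1=C_1(p,\kappa,a,q)$ such that, for $C_1\le M\le T$, every $\mathcal S$-unbiased asymptotically linear estimator with $E\phi_i^2\le V+M^{2a-1}$ has $|(\omega-e)'d|\ge M^a/C_1$ for some unit jump $d$.*

(b) *Under the conditions of Theorem 2, for each $1\le M\le T$ there is an $\mathcal S$-unbiased asymptotically linear estimator, constructed using $\mathcal S$ and $\Lambda$, with $E\phi_i^2\le V+CM^{2a-1}$ and $\|\omega-e\|_1\le CM^a$. Here $C=C(p,\kappa,a)$.*

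In particular, no change of penalty that preserves (2.2) can remove the amplification of a local jump. The proof of Corollary 1 shows that the ranges of $a$ in the two parts meet when $p=2$ and $\kappa>\kappa_2$, and in the limit $p\to\infty$.

## 3 Numerical Illustration

The threshold falls quickly with the number of covariates.

| $p$ | 2 | 3 | 6 | 10 | 25 |
|---|---|---|---|---|---|
| $\kappa_p$ | 5.83 | 3.73 | 2.38 | 1.92 | 1.50 |

The limiting exponent $1-\nu$ equals $1/5$ at $\kappa=4$ and $2/5$ at $\kappa=9$. For $p=2$, the exponent equals $1/2$ at $\kappa=17+12\sqrt2\approx34$.

The mechanism can be seen in an example that is solvable by hand. Divide time into blocks $k=0,\dots,K$ of lengths $16^k$, with $K\ge1$. Take two serially independent covariates with covariance matrix

$$
\begin{pmatrix}1&-4\\-4&24\end{pmatrix}\ \text{on even blocks},\qquad
\begin{pmatrix}24&-4\\-4&1\end{pmatrix}\ \text{on odd blocks}.
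$$

Their correlation is about $-0.82$ throughout. A common rescaling gives (C1) and (C2) without changing the bias. Let the first coefficient jump after even blocks and the second after odd blocks. Number the cells so that cell $m$ covers blocks $m-1$ and $m$, where these exist.

Suppose that cell $K$ contains an overlooked unit jump at the start of the last block. Let $x_m$ be the resulting change in the limiting fit on cell $m$. Since $\Lambda=(1-1/T)D$, the normal equations give, after eliminating $x_{K+1}$,

$$
x_0=4x_1,\qquad x_{m-1}-10x_m+16x_{m+1}=0\quad(1\le m<K),\qquad 22x_K-3x_{K-1}=4 .
$$

Thus $x_m$ is proportional to $2^{-m}+2\cdot8^{-m}$, and the bias of the first coefficient at the first date is

$$
x_0=\frac{3\cdot2^K}{4-4^{-K}}.
$$

This equals $1.60$, $3.05$ and $6.02$ for $T=17$, $273$ and $4369$. The more remote the overlooked jump, the larger its effect.

## 4 Conclusion

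With coefficient-specific jump points, the oracle property gives pointwise guarantees that are uniform in $T$ when $\kappa<\kappa_p$. When $\kappa>\kappa_p$, the worst-case variance and sensitivity to one overlooked jump grow polynomially.

These are worst-case statements about individual dates. The examples use cells of geometrically increasing lengths and a time-varying covariate covariance, and we do not claim that the pension analysis in [10] is affected. We have not determined the exact exponent above the threshold for each fixed $p\ge3$, or whether $\mathcal R(T)$ is bounded at $\kappa=\kappa_p$.

## Appendix

We drop the subject index. Constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $(p,\kappa,a)$ and, in the lower bounds, on $q$. Each block of $\Gamma$ has operator norm at most $\kappa$, and $0\preceq\Lambda\preceq D$. Hence

$$
\|T^{-1}\Gamma v\|_2\le\kappa T^{-1/2}\|v\|_1,\qquad
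\|\Lambda v\|_1\le2\kappa\|v\|_1,\qquad \|\Lambda v\|_2\le\kappa\|v\|_2. \tag{A.1}
$$

Condition (C3) gives $\mathrm{Var}(\varepsilon_t-\bar\varepsilon\mid X)\le4$ and $\mathrm{Var}\,\xi(v)\le Nv'\Lambda v$. Writing sd for standard deviation, we obtain

$$
\mathrm{sd}\,\xi(v)\le\min\big\{2\sqrt\kappa\,\|v\|_1,\ \sqrt{\kappa N}\,\|v\|_2\big\}. \tag{A.2}
$$

### Proof of Theorem 1

*Step 1: The covariance matrix.* Index the coefficients by $0,\dots,p-1$. Define $u,w\in\mathbb R^p$ by $u_l=q^{-(1-a)l}$ and $w_l=q^{-al}$. By assumption, $h=w'u/(|w||u|)<\zeta$. Let $J$ be the Householder reflection that exchanges $u/|u|$ and $w/|w|$, and put

$$
A=\frac{\kappa+1}{2}(I-hJ).
$$

Then $w'Au=0$. The matrix $A$ is symmetric, and its eigenvalues $(\kappa+1)(1\pm h)/2$ lie strictly between 1 and $\kappa$. Fix $L\ge1$ so large that $LA/(L+1)\succeq I$.

*Step 2: The jump pattern.* Divide the positive integers into consecutive blocks $k=0,1,\dots$ of lengths $L_k=\lceil Lq^k\rceil$. Let $P_k$ be the permutation matrix that moves coordinate $l$ to coordinate $(k+l)\bmod p$. For $t$ in block $k$, set

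$$
\Sigma_t=\frac{Lq^k}{L_k}P_kAP_k',\qquad
\tilde b_t=q^{-(1-a)k}P_ku,\qquad \tilde g_t=\Sigma_t\tilde b_t .
$$

Then $I\preceq\Sigma_t\preceq\kappa I$ and $|\tilde b_t|\asymp|\tilde g_t|\asymp t^{a-1}$.

Let coefficient $k\bmod p$ jump after block $k$. There are $O(\log T)$ jumps before $T$. Number the cells by $m\ge0$, so that cell $m$ belongs to coefficient $m\bmod p$ and covers blocks $\max(0,m-p+1),\dots,m$. On cell $m$, this component of $\tilde b$ equals the constant $q^{-(1-a)m}$. The restriction of $\tilde b$ to $t\le T$ therefore lies in $\mathcal S$.

Put $F_l=\sum_{r=0}^lq^{-ar}(Au)_r$. We have $F_{p-1}=w'Au=0$, and some $F_l$ is nonzero because $Au\ne0$. The sum of $\tilde g_t$ over block $k$ is $Lq^{ak}P_kAu$. Consequently, for $l\le\min(m,p-1)$,

$$
\sum_{t\text{ in blocks }m-l,\dots,m}\tilde g_{t,\,m\bmod p}=Lq^{am}F_l. \tag{A.3}
$$

Thus the sum over cell $m$ is zero for $m\ge p$. For the cells $m=0,\dots,p-1$, which are those containing date 1, the sum is $c_m=Lq^{am}F_m$. This defines a nonzero vector $c$. Multiply $u$, and hence $\tilde b$, $\tilde g$, $F$ and $c$, by a constant so that $|c|=1$. From now on, paths are restricted to $t\le T$.

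*Step 3: The design and the oracle weights.* Let $\varepsilon_t$ and the $p$ components of $Z_t$ be independent stationary Gaussian AR(1) processes with mean zero, unit variance and autocorrelation $\rho=(N-1)/(N+1)$. Put $\mu_t=|\Sigma_t^{1/2}\tilde b_t|\asymp t^{a-1}$. Choose an orthogonal matrix $O_t$ whose first column is $\Sigma_t^{1/2}\tilde b_t/\mu_t$, and set $X_t=\Sigma_t^{1/2}O_tZ_t$. Then $\tilde b_t'X_t=\mu_tZ_{t,0}$.

The AR(1) correlation matrix has row sums at most $(1+\rho)/(1-\rho)=N$. Hence (C1) and (C3) hold, and $\Gamma\preceq\kappa NI$. Condition (C2) follows if $T\ge2\kappa N$.

Take $C_0$ large enough that cells $0,\dots,p-1$ end before $T$. By Step 2, for $v\in\mathcal S$ only cells cut short by $T$ contribute to $v'(\tilde g-e)$. All their dates satisfy $t\asymp T$, so $|v'(\tilde g-e)|\lesssim T^{a-1/2}\|v\|_2$. By (2.1),

$$
v'\Lambda(b-\tilde b)=v'(e-\tilde g)+T^{-1}v'\Gamma\tilde b .
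$$

Take $v=b-\tilde b$ and use (C2), (A.1) and $\|\tilde b\|_1\lesssim T^a$. This gives the first of the bounds

$$
\|b-\tilde b\|_2\lesssim T^{a-1/2},\qquad \|\Lambda b-\tilde g\|_2\lesssim T^{a-1/2}. \tag{A.4}
$$

The second follows from $\Lambda b-\tilde g=\Lambda(b-\tilde b)-T^{-1}\Gamma\tilde b$.

*Step 4: The variance.* Write

$$
\xi(b)=\sum_t\mu_tZ_{t,0}\varepsilon_t-\bar\varepsilon\sum_t\mu_tZ_{t,0}+\xi(b-\tilde b).
$$

For $t,s\le N$ we have $\rho^{2|t-s|}\ge\exp(-4)$, with $0^0=1$. The variance of the first term is therefore

$$
\sum_{t,s}\mu_t\mu_s\rho^{2|t-s|}\ge\exp(-4)\Big(\sum_{t\le N}\mu_t\Big)^2\gtrsim N^{2a}.
$$

By independence, the second term has standard deviation at most $(N/T)^{1/2}\sum_t\mu_t\lesssim N^{1/2}T^{a-1/2}$. The third term satisfies the same bound by (A.2) and (A.4). Since $N^{1/2}T^{a-1/2}=N^a(N/T)^{1/2-a}$, we obtain $V\gtrsim N^{2a}$ when $T\ge C_0N$ and $C_0$ is large.

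*Step 5: The bias.* We prove a more general statement for later use. Fix $C_2$, let $M\le T$, and suppose that a path $\omega$ satisfies

$$
(\omega-e)'v=0\ \text{ for all }v\in\mathcal S,\qquad \|\omega-\tilde g\|_2\le C_2M^{a-1/2}. \tag{A.5}
$$

We claim that, if $M$ exceeds a constant, some unit jump $d$ has $|(\omega-e)'d|\gtrsim M^a$. The constants here may also depend on $C_2$.

Fix $l$ with $F_l\ne0$. For a small constant $\delta>0$, choose $m$ with $\delta M/q<q^m\le\delta M$. For $\delta$ small and then $M$ large, block $m$ ends before $T$ and $m\ge p$. Let $d$ be the unit jump in coefficient $m\bmod p$ at the first date of block $m-l$. Let $d^\circ$ agree with $d$ on blocks $m-l,\dots,m$ and vanish elsewhere.

Then $d-d^\circ\in\mathcal S$, $e'd^\circ=0$ and $\|d^\circ\|_2\le Cq^{m/2}$. By (A.3) and (A.5),

$$
|(\omega-e)'d|=|\omega'd^\circ|
\ge L|F_l|q^{am}-CC_2q^{m/2}M^{a-1/2}
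\ge q^{am}\big(L|F_l|-CC_2\delta^{1/2-a}\big).
$$

For small $\delta$, the right side is $\gtrsim M^a$, which proves the claim. By (2.1) and (A.4), the claim applies to $\omega=\Lambda b$ with $M=T$. □

### Proof of Theorem 2

Say that a path $v$ *splits* if, for every $M\in[1,T]$,

$$
v=v^{(1)}+v^{(2)}\quad\text{with}\quad \|v^{(1)}\|_1\lesssim M^a,\quad \|v^{(2)}\|_2\lesssim M^{a-1/2}. \tag{A.6}
$$

Taking $M=T$ shows that such a path has $\|v\|_1\lesssim T^a$.

*Step 1: Removing the fixed effects.* Define $x\in\mathcal S$ by

$$
v'Dx=v'e\qquad\text{for all }v\in\mathcal S, \tag{A.7}
$$

and put $g=Dx$. From $x'Dx=c'x_{t_0}\le|x_{t_0}|\le(x'Dx)^{1/2}$, we get $x'Dx\le1$ and $|x_{t_0}|\le1$.

It suffices to show that $x$ splits. Indeed, $v'\Lambda(b-x)=T^{-1}v'\Gamma x$ for $v\in\mathcal S$, so (C2) and (A.1) then give

$$
\|b-x\|_2\le2\kappa T^{-1/2}\|x\|_1\lesssim T^{a-1/2}\le M^{a-1/2}.
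$$

Thus $b$ splits, and by (A.1) so does $\Lambda b$. This gives $B\lesssim T^a$. Applying the two bounds in (A.2) to the two parts of $b$, with $M=N$, gives $V\lesssim N^{2a}$.

*Step 2: Case (i).* We show that the tail energy

$$
W_k=\sum_{|t-t_0|\ge k}x_t'\Sigma_tx_t,\qquad k=1,2,\dots,
$$

is $O(k^{-\nu})$. Extend $x$ and $g$ by zero outside $\{1,\dots,T\}$. Let $U_k=(x_{t_0+k},x_{t_0-k})$ and $G_k=(g_{t_0+k},g_{t_0-k})$, both in $\mathbb R^{2p}$. Since $(\Sigma_t-I)(\kappa I-\Sigma_t)\succeq0$, we have $|G_k|^2+\kappa|U_k|^2\le(\kappa+1)U_k'G_k$. This yields the Kantorovich inequality

$$
\nu|U_k||G_k|\le U_k'G_k=W_k-W_{k+1}. \tag{A.8}
$$

By (A.7), the sum of $g_{t,j}$ over a cell of coefficient $j$ is $c_j$ if the cell contains $t_0$, and zero otherwise. Define $R_k\in\mathbb R^{2p}$, with entries $R_{k,j}^\pm$, by two rules.

1. If one cell of coefficient $j$ contains both $t_0+k$ and $t_0-k$, put
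$$R^\pm_{k,j}=\tfrac12(c_j-g_{t_0,j})-\sum_{l=1}^{k-1}g_{t_0\pm l,j}.$$
2. Otherwise, let $R_{k,j}^\pm$ be the sum of $g_{t,j}$ over the dates with $|t-t_0|\ge k$ in the cell containing $t_0\pm k$. Set it to zero if $t_0\pm k$ is out of range.

Under the first rule, $R_{k,j}^++R_{k,j}^-$ is the sum of $g_{t,j}$ over the dates of that cell with $|t-t_0|\ge k$. A cell that meets $\{|t-t_0|\ge k\}$ but contains neither of $t_0\pm k$ lies entirely in this set and has sum zero. Summing $x_{t,j}g_{t,j}$ cell by cell therefore gives

$$
W_k=U_k'R_k .
$$

Also $|R_1|\le|c-g_{t_0}|\le1+\kappa$.

If coefficient $j$ follows the same rule at $k$ and $k+1$, its entries in $R_{k+1}$ equal those in $R_k-G_k$. This remains true when a cell ends under the second rule, because both entries in question are then zero. Each coefficient passes from the first rule to the second at most once, and never passes back. At that step its pair of entries $(y,z)$ in $R_k-G_k$ is replaced by $(y+z,0)$, $(0,y+z)$ or $(0,0)$. Hence $R_{k+1}=R_k-G_k$ except for at most $p$ values of $k$, at which $|R_{k+1}|^2\le2|R_k-G_k|^2$.

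Suppose that $W_{k+1}>0$. For $\theta\in[0,1]$, put $R=R_k-\theta G_k$ and $W=U_k'R$. Then $W$ runs from $W_k$ to $W_{k+1}$, so $W>0$ and $R\ne0$. Differentiation gives

$$
\frac{d}{d\theta}\log\big(|R|^2W^{1/\nu-1}\big)
=\frac1W\left\{G_k'\Big(U_k-\frac{2U_k'R}{|R|^2}R\Big)-\frac{G_k'U_k}{\nu}\right\}.
$$

The vector in the inner parentheses is a reflection of $U_k$, so it has length $|U_k|$. By (A.8), the derivative is nonpositive. Since $W_1\le1$, it follows that, whenever $W_k>0$,

$$
|R_k|^2W_k^{1/\nu-1}\le Q:=2^p(1+\kappa)^2,
$$

and therefore

$$
W_k-W_{k+1}\ge|U_k|^2\ge\frac{W_k^2}{|R_k|^2}\ge\frac{W_k^{1+1/\nu}}{Q}.
$$

By convexity, $W_{k+1}^{-1/\nu}-W_k^{-1/\nu}\ge1/(\nu Q)\ge1/Q$ whenever $W_{k+1}>0$. Thus $W_k\le(Q/k)^\nu\lesssim k^{2a-1}$ for all $k$.

Let $x^{(1)}$ be the restriction of $x$ to $|t-t_0|<M$. The remainder has squared norm at most $W_{\lceil M\rceil}\lesssim M^{2a-1}$. By the Cauchy–Schwarz inequality, the dates with $2^l\le|t-t_0|<2^{l+1}$ contribute at most $(2^{l+1}W_{2^l})^{1/2}\lesssim2^{la}$ to $\|x^{(1)}\|_1$. Since $a>0$, summing over $2^l<M$ and adding $|x_{t_0}|$ proves (A.6).

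*Step 3: Case (ii).* Put $h=\inf_zH_a(z)>\zeta$ and $r=1/(1-a)\in[1,2)$. Define $y_{t,j}=\mathrm{sgn}(x_{t,j})|x_{t,j}|^{r-1}$, with value zero when $x_{t,j}=0$. A componentwise function of $x$ is constant on the same cells, so $y\in\mathcal S$.

Apply the definition of $h$ with $z_j=|x_{t,j}|^r$, taking limits if some entries vanish. This gives $y_t'x_t\ge h|y_t||x_t|$. The matrix $\Sigma_t-(\kappa+1)I/2$ has operator norm at most $(\kappa-1)/2$, so

$$
y_t'\Sigma_tx_t\ge\frac{\kappa+1}{2}\big(y_t'x_t-\zeta|y_t||x_t|\big)
\ge\frac{\kappa+1}{2}\Big(1-\frac\zeta h\Big)\sum_j|x_{t,j}|^r .
$$

By (A.7), the left side sums over $t$ to $c'y_{t_0}\le\sqrt p$. Hence $\sum_{t,j}|x_{t,j}|^r\lesssim1$. Let $x^{(1)}$ retain the entries that exceed $M^{-1/r}$ in absolute value. Then $\|x^{(1)}\|_1\lesssim M^{1-1/r}=M^a$ and $\|x-x^{(1)}\|_2^2\lesssim M^{1-2/r}=M^{2a-1}$.

*Step 4: Case (iii).* Let $\mathcal I$ be the common cell containing $t_0$. The solution of (A.7) equals $(\sum_{t\in\mathcal I}\Sigma_t)^{-1}c$ on $\mathcal I$ and zero elsewhere. Thus $\|x\|_1\le1$, and $x$ splits with $a=0$. □

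### Proof of Corollary 1

Theorem 1, applied with $N=T/C_0$, gives $\mathcal R(T)\gtrsim T^{2a}$ for large $T$ whenever its condition holds. For the bias, one may take $N=1$ instead. Cases (i) and (ii) of Theorem 2 give $\mathcal R(T)\lesssim T^{2a}$. It remains to compare their conditions.

(a) Normalize $\sum_jz_j=1$. Then $\sum_jz_j^{2a}\le p^{1-2a}$ and $\sum_jz_j^{2-2a}\le1$, so $H_a(z)\ge p^{a-1/2}$. The quantity $\zeta$ increases with $\kappa$ and equals $p^{-1/2}$ at $\kappa_p$. Hence condition (ii) holds with $a=0$ if $\kappa<\kappa_p$, and with every $a>0$ if $\kappa=\kappa_p$.

As $q\to\infty$, $H_0(1,q^{-1},\dots,q^{1-p})\to p^{-1/2}$. If $\kappa>\kappa_p$, fix $q$ for which this quantity is below $\zeta$. By continuity, Theorem 1 applies for some $a>0$.

(b) When $p=2$, every $z$ is, up to scale and order, $(1,q^{-1})$ with $q=\exp(2y)$ and $y\ge0$. Direct calculation gives

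$$
H_a(z)^{-2}=1+\frac{\sinh^2\{(1-2a)y\}}{\cosh^2y},\qquad
\zeta^{-2}=1+\frac{4\kappa}{(\kappa-1)^2}.
$$

The function $\eta\mapsto\max_{y>0}\sinh(\eta y)/\cosh y$ is continuous and strictly increasing on $(0,1)$, with limits 0 and 1. Also $2\sqrt\kappa/(\kappa-1)<1$ when $\kappa>\kappa_2$. So $\eta$ exists and is unique. Theorem 1 applies when $0<2a<1-\eta$, and condition (ii) holds when $1-\eta<2a<1$.

(c) The upper bound is case (i). For the lower bound,

$$
\lim_{q\downarrow1}\lim_{p\to\infty}H_a(1,q^{-1},\dots,q^{1-p})^2
=\lim_{q\downarrow1}\frac{(1-q^{-2a})(1-q^{2a-2})}{(1-q^{-1})^2}
=1-(1-2a)^2 .
$$

Since $\zeta^2=1-\nu^2$, this limit is below $\zeta^2$ whenever $0<2a<1-\nu$. For each such $a$, Theorem 1 applies with a suitable $q$ and all sufficiently large $p$. □

### Proof of Theorem 3

Under the stated error law, $E\{\xi(v)\xi(d)\}=v'\Lambda d$ and $V=b'\Lambda b$. If $\omega-e$ is orthogonal to $\mathcal S$, then $b'\omega=b'e=b'\Lambda b$. Hence

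$$
\omega'\Lambda^{-1}\omega=V+(\omega-\Lambda b)'\Lambda^{-1}(\omega-\Lambda b). \tag{A.9}
$$

(a) The Cauchy–Schwarz inequality for $\phi$ and $\xi(\Lambda^{-1}\omega)$ gives $E\phi^2\ge\omega'\Lambda^{-1}\omega$. By (A.9) and $\Lambda\preceq\kappa I$, we have $\|\omega-\Lambda b\|_2^2\le\kappa M^{2a-1}$. Together with (A.4) and $M\le T$, this proves (A.5). Step 5 in the proof of Theorem 1 supplies the required unit jump.

(b) The proof of Theorem 2 gives $\Lambda b=g^{(1)}+g^{(2)}$ as in (A.6). Let $\Pi$ be the Euclidean projection onto $\mathcal S$. It averages each component over its cells, so $\|\Pi v\|_1\le\sqrt p\,\|v\|_1$. Define

$$
\omega=\Lambda b-(I-\Pi)g^{(2)} .
$$

By (2.1), $\Pi\Lambda b=\Pi e$, so $\omega-e=(I-\Pi)(g^{(1)}-e)$. This path is orthogonal to $\mathcal S$, and $\|\omega-e\|_1\lesssim M^a$.

Take $\widetilde\psi=\omega'\widehat\beta_{\mathrm{naive}}$. Since $\omega'\beta=\psi$ on $\mathcal S$, this estimator is asymptotically linear with $\phi=\xi(\Lambda^{-1}\omega)$, and $E\{\phi\,\xi(d)\}=\omega'd$. It is therefore $\mathcal S$-unbiased. By (A.9) and (C2), its asymptotic variance is at most $V+2\|g^{(2)}\|_2^2\le V+CM^{2a-1}$. □
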